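# Which edges are worth adding? Bounded shortlists of local edge modifications for approximating influence centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Friedkin-Johnsen (FJ) model on an arbitrary weighted digraph in which every agent is reachable from a stubborn agent. A planner who knows the weights may apply at most $k$ edge modifications from a given list. The modifications are $\kappa$-local: the weakened edge keeps a $1/\kappa$ fraction of its weight, and the promoted agent already reaches the listener within $\kappa$ steps, with at least $1/\kappa$ times the transferred gain. We prove that $C(k,\kappa,\varepsilon)$ plans reproduce every attainable influence centrality vector within $\ell_1$-distance $\varepsilon$. They can be computed in time $C(k,\kappa,\varepsilon)$ times a polynomial of fixed degree. The constant is very large, but it does not depend on the network, the weights, the degrees of stubbornness or the number of stubborn agents. Hence every Lipschitz function of influence centrality can be optimised up to an additive error, without monotonicity or submodularity. Unless FPT = W[1], this running time is impossible if either locality condition is dropped or the error is made relative.

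## I. INTRODUCTION

A platform that changes whom its users listen to also changes whose opinions prevail. In the FJ model [2], the share of each stubborn agent in the average final opinion is its influence centrality [3]. A network offers a vast number of possible changes, and their effects interact. It is therefore natural to ask how many of them a planner has to consider.

Shrinate and Tripathy [1] showed that some modifications are redundant, and proposed discarding them to shrink the search. Their conditions concern one modification, two stubborn agents, and networks whose loops, apart from self-loops, share a node. Larger numbers of stubborn agents and wider classes of networks were left open. We carry out this pruning programme for combinations of local modifications in general networks. Unlike [1], we use the weights and allow an error $\varepsilon$.

*Relevant literature:* Pruning from topology alone has known limits. Equality of two absorption probabilities for all weights can be decided in polynomial time [5], but comparing them for all weights is coNP-complete [4]. With known weights and no budget, optimal link selection for PageRank is a Markov decision problem [6]. With a budget, the standard guarantees are constant factors obtained from submodularity. They cover the selection of opinion leaders [7], links that all point to the target node [8], and rewiring towards safe nodes [9]. These arguments rely on every intervention pushing in the same direction. They do not apply when modifications promote different ordinary agents, or when the aim is to match prescribed scores, as in [10]. For that setting we know of no earlier guarantee on general networks that improves substantially on trying all $k$-subsets.

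Our algorithm borrows its architecture from locality methods in model checking [11]–[13]: nearby objects are treated together, and distant ones interact through a few types. Metrics built from hitting probabilities have been used for linear solvers in [14]. The new point here is that the modifications that matter always have enough structure for such a method, whatever the network.

The contributions are the following.

- For $\kappa$-local modifications and a budget $k$, boundedly many plans reproduce all attainable influence vectors up to an additive error, and they can be found in fixed-parameter time (Theorem 1).
- The agents at which local modifications matter have bounded degree, in a probabilistic sense, in every reduction of the signal flow graph onto a subset of them (Theorem 2).
- Both locality conditions and the additive error are needed for this running time, unless FPT = W[1] (Theorem 3).

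Sec. II collects preliminaries and Sec. III states the problem. Sec. IV describes the response of the network to several modifications. Sec. V states the theorems, Sec. VI gives examples, and Sec. VII concludes. The theorems are proved in the appendices.

## II. PRELIMINARIES

### A. Graph preliminaries

The agents form a set $V$ of size $n$, and $W$ is row-stochastic. We have $w_{ij}>0$ exactly when $(j,i)$ is an edge, and we then say that $i$ *listens to* $j$.

A quantity is *bounded* if it is at most a computable function of the parameters $k,\kappa,\varepsilon,\eta,\gamma,\delta,\rho$ in use. Such a bound never depends on the network. A set is *$\gamma$-separated* if its points are more than $\gamma$ apart. If all $\gamma/2$-separated subsets of a set have bounded size, a greedy procedure splits it into boundedly many classes of diameter at most $\gamma$.

We use Ramsey's theorem for triples and the following elementary fact.

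**(F)** A digraph on $p$ nodes whose in-degrees are all at most $D$, or whose out-degrees are all at most $D$, has at least $p/(2D+1)$ pairwise non-adjacent nodes.

### B. FJ model

Opinions evolve by $\mathbf x(t+1)=Q\mathbf x(t)+\beta\mathbf x(0)$, where $\beta=\mathrm{diag}(\beta_v)$, $\beta_v\in[0,1]$ and $Q=(I-\beta)W$. Agent $v$ is stubborn if $\beta_v>0$.

**Assumption 1.** Every agent is reachable from a stubborn agent.

Then $G=(I-Q)^{-1}$ exists and $P=G\beta$ is row-stochastic. The influence centrality is the probability vector $\mathbf c=\frac1n\mathbf 1^TP$, written as a row. Put
$$\pi(v)=\frac1n\sum_u G_{uv}>0,\qquad \Gamma_v(u)=\frac{G_{uv}}{\pi(v)} .$$
Thus $c_v=\pi(v)\beta_v$, $P_{uv}=c_v\Gamma_v(u)$, and $\Gamma_v$ has average $1$ over $V$.

### C. Signal flow graphs and their reduction

The signal flow graph (SFG) has a branch from $v$ to $u$ with gain $Q_{uv}$. We use two random walks, each of which stops with the probability missing from its transition row.

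- The *listening walk* has transition matrix $Q$.
- The *signal walk* is its reversal, with transitions $\hat Q_{vu}=\pi(u)Q_{uv}/\pi(v)$. It follows the branches of the SFG.

Started at $v$, the signal walk visits $u$ on average $\pi(u)\Gamma_v(u)$ times. We write $\mathbb P_v$ for its law and $T_Z\in\{0,1,\dots,\infty\}$ for the time of its first visit to $Z\subseteq V$. Let $\alpha^Z_v(r)$ be the probability that this visit occurs and is at $r$. Up to normalisation, these are the gains of the residual paths when the SFG is reduced onto $Z$.

## III. PROBLEM STATEMENT

### A. Local edge modifications

**Definition 1.** An *edge modification* $e=(a,b,d)$ with amount $\theta_e>0$ lowers $w_{bd}$ by $\theta_e$ and raises $w_{ba}$ by $\theta_e$. The edge $(a,b)$ may be new or already present. We call $b_e=b$ the *agent of* $e$.

The input contains a finite list $\mathcal M$ of modifications, and a triple may occur with several amounts. A *plan* is a set of at most $k$ members of $\mathcal M$ that weaken distinct edges. The influence centrality after a plan $S$ is $\mathbf c(S)$.

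**Assumption 2.** For an integer $\kappa\ge2$, every $e=(a,b,d)\in\mathcal M$ is *$\kappa$-local*:
$$\theta_e\le(1-1/\kappa)\,w_{bd},\tag{1}$$
$$(1-\beta_b)\theta_e\le\kappa\,(Q^j)_{ba}\quad\text{for some }1\le j\le\kappa.\tag{2}$$

Condition (1) quantifies the requirement in [1] that the weakened edge survives. Condition (2) describes feed recalibration for $j=1$ and friend-of-a-friend recommendation for $j=2$. For instance, suppose that all branch gains are at least $\omega$. Moving half the weight of an edge to any agent at most $j$ branches upstream is then $\kappa$-local with $\kappa=\max\{2,j,\lceil\omega^{-j}\rceil\}$. In general we assume no lower bound on the weights.

### B. Primary objective

We seek a short list of plans such that every plan has nearly the same effect as a listed one. All modifications absent from the list can then be discarded together, whatever the planner wishes to achieve.

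## IV. INFLUENCE AND SIGNAL FLOW GRAPHS

Assumptions 1 and 2 hold throughout this section.

### A. The response to a modification

For a function $u$ on $V$ and $e=(a,b,d)$, define
$$\nabla_eu=\pi(b)(1-\beta_b)\theta_e\,\big(u(a)-u(d)\big),$$
$$\tau(u,b)=\max_{1\le j\le\kappa}\ \pi(b)\sum_v(Q^j)_{bv}|u(v)-u(b)| .$$
By (1) and (2),
$$|\nabla_eu|\le2\kappa\,\tau(u,b_e).\tag{3}$$
Set
$$J(e,v)=\nabla_e\Gamma_v,\qquad q_e=\big(c_vJ(e,v)\big)_{v\in V}.$$
The row vector $q_e$ is $\nabla_e$ applied to the rows of $P$. It is the first-order effect of $e$ on $\mathbf c$.

The first lemma says that agents feeding a common hub share a bounded total sensitivity. Its proof uses a discrete form of the convexity argument behind Tanaka's formula.

**Lemma 1.** Let $z\in V$, $Y\subseteq V\setminus\{z\}$ and $0<\delta\le1$. Suppose that $\mathbb P_y(T_z<T_{Y\setminus\{y\}})\ge\delta$ for all $y\in Y$. Then, for every $v$,
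$$\sum_{y\in Y\cup\{z\}}\tau(\Gamma_v,y)\le6\kappa/\delta .$$

*Proof.* When the listening walk stops, send it to a new state $\partial$ and then to a uniformly random agent. This gives an irreducible chain $(X_s)$ with matrix $M$ and stationary measure $\pi$, where $\pi(\partial)=1$.

Let $u=\Gamma_v$, with $u(\partial)=0$. The function $f=u-Mu$ equals $1/\pi(v)$ at $v$, $-1$ at $\partial$, and $0$ elsewhere.

Put $Z=Y\cup\{z\}$. Let $R_i$ be the $i$-th return time to $Z$, and let $K$ be the transition matrix of the chain watched on $Z$. Then $\pi|_Z$ is stationary for $K$, and Kac's formula gives
$$\sum_{y\in Z}\pi(y)\,E_y\sum_{s<R_1}|f(X_s)|=\sum_{V\cup\{\partial\}}\pi|f|=2.\tag{4}$$
In particular, $\sum_Z\pi|u-Ku|\le2$.

Write $\sigma(y,y')=\pi(y)K(y,y')$ and $\varphi=|u-u(z)|$. Stationarity and the inequality $\varphi-K\varphi\le|u-Ku|$ give
$$\sum_{y\in Y}\sigma(z,y)\varphi(y)=\pi(z)(K\varphi-\varphi)(z)=\sum_{y\in Y}\pi(y)(\varphi-K\varphi)(y)\le2.$$

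Let $n_y=\sum_{y'\ne y}\sigma(y,y')=\sum_{y'\ne y}\sigma(y',y)$. The reversal of $M$, started at $y\in Y$, reaches $z$ before $Y\setminus\{y\}$ with probability $\sigma(z,y)/n_y$. The signal walk is this reversal stopped at $\partial$, so $\sigma(z,y)\ge\delta n_y$. Therefore
$$\sum_{y,y'\in Z}\sigma(y,y')|u(y)-u(y')|\le2\sum_{y\in Y}n_y\varphi(y)\le4/\delta.\tag{5}$$

For $j\le\kappa\le R_\kappa$, optional stopping and Jensen's inequality give
$$E_y|u(X_j)-u(y)|\le E_y|u(X_{R_\kappa})-u(y)|+E_y\sum_{s<R_\kappa}|f(X_s)| .$$
The right side does not depend on $j$. Multiply it by $\pi(y)$, sum over $Z$, and split it into $\kappa$ returns. By stationarity, (4) and (5), the total is at most $\kappa(4/\delta+2)$. ∎

Taking $Y=\emptyset$ and using (3), we obtain
$$\tau(\Gamma_v,b)\le6\kappa,\qquad |J(e,v)|\le L,\qquad\|q_e\|_1\le L,\qquad L:=12\kappa^2.\tag{6}$$

The next lemma shows that, away from $b_e$, the function $J(e,\cdot)$ is determined by the reduced SFG.

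**Lemma 2.** For $Z\subseteq V$, $y\in V$ and $e\in\mathcal M$ with agent $b$,
$$\Big|J(e,y)-\sum_{r\in Z}\alpha^Z_y(r)J(e,r)\Big|\le4\kappa^2\,\mathbb P_y(T_b<T_Z+\kappa).$$

*Proof.* Let $p$ be the probability on the right, and put $u=\Gamma_y-\sum_r\alpha_y^Z(r)\Gamma_r$. By (3), it suffices to show that $\tau(u,b)\le2\kappa p$.

The number $\pi(v)u(v)$ is the expected number of visits to $v$ before $T_Z$ by the signal walk from $y$. Reversing paths, $\pi(y)u(v)$ is the expected number of visits to $y$ before $Z$ by the listening walk from $v$.

Define $u'$ in the same way with $Z\cup\{b\}$ in place of $Z$. Let $\psi(v)$ be the probability that the listening walk from $v$ reaches $b$ before $Z$. Then $u=u'+u(b)\psi$, so
$$|u(v)-u(b)|\le u'(v)+u(b)(1-\psi(v)).$$

Fix $j\le\kappa$. The first term contributes
$$\pi(b)\sum_v(Q^j)_{bv}u'(v)=\sum_v\pi(v)u'(v)(\hat Q^j)_{vb}.$$
This is the expected number of times $s<T_{Z\cup\{b\}}$ for which the signal walk is at $b$ at time $s+j$. Such times lie in $[T_b-j,T_b)$, and they exist only if $T_b<T_Z+\kappa$. The contribution is thus at most $\kappa p$.

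The second term vanishes if $b\in Z$. Otherwise, let $g$ be the expected number of visits to $b$ before $Z$, starting at $b$. It is the same for both walks, and $\pi(b)u(b)\le pg$. An excursion of the listening walk from $b$ meets $Z$ or stops with probability $1/g$. An excursion in progress at time $j$ began at one of $j$ earlier times. Hence $\sum_v(Q^j)_{bv}(1-\psi(v))\le j/g$, and this term also contributes at most $\kappa p$. ∎

### B. The response to a plan

For a plan $S$, let $J_S=[J(e,b_{e'})]_{e,e'\in S}$, and let $q_S$ have rows $q_e$. Put
$$B=k!\,(1+L)^k\kappa^k,\qquad A=kB(1+kBL).$$

**Lemma 3.** Every plan satisfies
$$\mathbf c(S)-\mathbf c=\mathbf 1^T(I-J_S)^{-1}q_S,\qquad\|(I-J_S)^{-1}\|_\infty\le B.\tag{7}$$
Suppose two plans of equal size are ordered so that corresponding entries of $J_S,J_{S'}$ differ by at most $\gamma$, and corresponding rows of $q_S,q_{S'}$ differ by at most $\gamma$ in $\ell_1$. Then $\|\mathbf c(S)-\mathbf c(S')\|_1\le A\gamma$.

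*Proof.* Let $Q',P'$ be the modified matrices. The matrix-tree theorem [15] writes $\det(I-Q)$ as a sum over spanning forests. In each term, agent $v$ contributes one factor: $\beta_v$ if it is a root, and an entry $Q_{vu}$ otherwise. A plan changes at most $k$ rows, and by (1) every entry keeps at least $1/\kappa$ of its value. The determinant lemma and a diagonal similarity therefore give
$$\det(I-J_S)=\frac{\det(I-Q')}{\det(I-Q)}\ge\kappa^{-k}.$$
Cramer's rule and (6) give the norm bound.

Let $z_e$ be $\nabla_e$ applied to the rows of $P'$. The identity $P'-P=G(Q'-Q)P'$ reads $P'-P=\sum_{e\in S}\Gamma_{b_e}z_e$. Applying each $\nabla_e$ gives $(I-J_S)z=q_S$, and averaging the rows gives $\mathbf c(S)-\mathbf c=\sum_ez_e$. This proves (7), and also $\|z_e\|_1\le BL$.

The last assertion follows from
$$(I-J_S)(z-z')=q_S-q_{S'}+(J_S-J_{S'})z'. \qquad ∎$$

### C. Level sets of relevant modifications

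Fix $0<\eta\le1$. Put $\mathcal L_0=\emptyset$, $\mathcal L_1=\{e:\|q_e\|_1>\eta\}$ and, for $\ell\ge1$,
$$\mathcal L_{\ell+1}=\mathcal L_\ell\cup\{e:\ |J(e,b_{e'})|>\eta\text{ for some }e'\in\mathcal L_\ell\}.$$
Let $U_\ell$ be the set of agents of $\mathcal L_\ell$. The members of $\mathcal L=\mathcal L_k$ and of $U=U_k$ are called *relevant*.

**Lemma 4.** Every plan $S$ has a subset $S_0\subseteq\mathcal L$ with $\|\mathbf c(S)-\mathbf c(S_0)\|_1\le A\eta$.

*Proof.* Since $|S|\le k$, some $0\le\ell\le k$ satisfies $S\cap\mathcal L_\ell=S\cap\mathcal L_{\ell+1}$. Call this set $S_0$. Extend the solution of $(I-J_{S_0})z=q_{S_0}$ by zero rows, and substitute it into the system for $S$. The residual vanishes on $S_0$, and every other row of it has norm at most $\eta(1+kBL)$. Now apply (7). ∎

## V. IMPACT OF EDGE MODIFICATIONS ON INFLUENCE

The set $\mathcal L$ may still grow linearly with $n$ (Sec. VI). The main result removes all but boundedly many of its members. Running times refer to rational input.

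**Theorem 1.** There are a computable function $C(k,\kappa,\varepsilon)$ and a deterministic algorithm with the following property. Given a network satisfying Assumption 1, a list $\mathcal M$ satisfying Assumption 2, a budget $k$ and $\varepsilon\in(0,1)$, the algorithm returns a family $\mathcal S$ of at most $C(k,\kappa,\varepsilon)$ plans such that
$$\min_{S'\in\mathcal S}\|\mathbf c(S)-\mathbf c(S')\|_1\le\varepsilon\qquad\text{for every plan }S.$$
Its running time is $C(k,\kappa,\varepsilon)$ times a polynomial in the input size whose degree is an absolute constant.

**Remark 1.** For every objective that is $1$-Lipschitz in $\ell_1$, the best member of $\mathcal S$ is within $\varepsilon$ of the optimum. Such objectives include the influence of a chosen agent, its lead over the strongest rival, and the distance to a target vector. They also include the average final opinion for any $\mathbf x(0)\in[-1,1]^n$. One family serves all of them.

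The proof rests on a structural property of the relevant agents.

**Definition 2.** Let $Z\subseteq V$ and $0<\delta\le1/2$. A pair $u\to v$ is a *$(Z,\delta)$-link* if, with probability at least $\delta$, the signal walk from $u$ reaches $v$ and visits at most $1/\delta$ distinct agents of $Z$ during $[0,T_v]$.

**Theorem 2.** Under Assumptions 1 and 2, let $Z\subseteq U$ and $u\in U$. Consider the agents of $Z$ joined to $u$ by a chain of at most $\rho$ $(Z,\delta)$-links, with arbitrary orientations and with all nodes in $U$. Their number is bounded in terms of $k,\kappa,\eta,\delta$ and $\rho$.

**Remark 2.** The algorithm adds the relevant agents, one at a time, to the set retained in the reduced SFG. The modifications in a plan either stay close to one another until the end, or first separate at some step. At that step, Theorem 2 implies that the separated groups interact through boundedly many types.

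**Theorem 3.** Consider maximising the influence of one of two fully stubborn agents, with $\kappa=2$. Unless FPT = W[1], no algorithm with running time $C(k,\varepsilon)$ times a fixed polynomial achieves any of the following:

1. additive error $\varepsilon$, when (2) is dropped;
2. additive error $\varepsilon$, when (1) is weakened to $\theta_e\le w_{bd}$;
3. a fraction $1-\varepsilon$ of the optimal gain, when both (1) and (2) hold.

Theorem 2 is proved in Appendix A. Theorems 1 and 3 are proved in Appendix B.

## VI. ILLUSTRATIVE EXAMPLES

**Example 1: a modification with no effect may be needed.** Let agents $4$ and $5$ be fully stubborn and the others non-stubborn. Agents $2$ and $3$ each listen equally to $4$ and $5$, and agent $1$ listens equally to $2$ and $3$. Take $e=(2,1,3)$ and $e'=(4,2,5)$, both with amount $1/4$.

Alone, $e$ changes nothing, while $e'$ raises $c_4$ by $3/40$. However, $J(e,2)=1/6$. By (7), the pair raises $c_4$ by $(1+\frac16)\frac3{40}=\frac7{80}$. This is why the levels above $\mathcal L_1$ are required.

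**Example 2: linearly many modifications may be effective.** Place agents $0,\dots,n-1$ on a path. The two ends are fully stubborn, and the other agents are non-stubborn and listen equally to their two neighbours.

For $e=(i-1,i,i+1)$ with amount $1/4$, the entry of $q_e$ at agent $0$ is
$$\frac{i(n-1-i)}{2n(n-1)},$$
and $|J(e,i)|\le1/2$. For large $n$, every such modification in the middle third raises $c_0$ by at least $1/15$. Thus no threshold on individual effects gives Theorem 1.

## VII. CONCLUSIONS

For a fixed budget and a fixed additive accuracy, all but boundedly many local edge modifications of an FJ network can be discarded at once, and the survivors can be computed. This needs no restriction on the loops or on the number of stubborn agents.

The additive error is informative when a few modifications can move a noticeable share of influence, as in a contest between a few influencers. Our bound on the running time uses Ramsey's theorem and is far from practical. Finding its true growth is open. So is the corresponding problem when competing influencers modify edges in turn.

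## APPENDIX A: THE STRUCTURE OF RELEVANT AGENTS

We use four properties of links.

- **(L1)** A link remains a link when $Z$ shrinks or $\delta$ decreases.
- **(L2)** A $(Z,\delta)$-link $u\to v$ and a $(Z,\delta')$-link $v\to v'$ give a $(Z,\delta\delta')$-link $u\to v'$, by the strong Markov property.
- **(L3)** Any agent has at most $\delta^{-2}$ $(Z,\delta)$-links into $Z$. Indeed, each target is among the first $1/\delta$ visited agents of $Z$ with probability at least $\delta$.
- **(L4)** Let $f$ be $J(e,\cdot)$ or $J(e,\cdot)-J(e',\cdot)$. Suppose $y\in Z$, $\gamma\le1$, $|f(y)|>\gamma$, and $|f|\le\gamma/2$ on $Z\setminus\{y\}$. Then there is a $(Z,\gamma/(16\kappa^2))$-link from $y$ to the agent of a modification occurring in $f$.

For (L4), apply Lemma 2 to $Z\setminus\{y\}$. On the event in that lemma, the walk sees at most $\kappa+1$ agents of $Z$.

### Proof of Theorem 2

*Step 1: bounded in-degree.* We show by induction on $\ell\le k$ that, for every $\delta$, $Z\subseteq U_\ell$ and $z\in V$, only boundedly many $y\in Z$ have a $(Z,\delta)$-link to $z$.

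Suppose there are $p$ such agents other than $z$. Keep each independently with probability $\delta/2$. For a kept $y$, consider the probability that its signal walk reaches $z$ before any other kept agent. This has expectation at least $\delta/2$, so it is at least $\delta/4$ with probability at least $\delta/4$.

Hence some set $Y$ of size at least $\delta^2p/8$ satisfies the hypothesis of Lemma 1 with $\delta/4$. For any choice of modifications $e_y$ with agents $y\in Y$, that lemma and (3) give
$$\sum_{y\in Y}|J(e_y,v)|\le48\kappa^2/\delta\qquad\text{for all }v\in V.\tag{8}$$
It remains to bound $|Y|$.

For $\ell=1$, choose $e_y\in\mathcal L_1$ and average (8) with weights $c_v$. This gives $\eta|Y|\le48\kappa^2/\delta$.

For $\ell>1$, the set $Y\cap U_{\ell-1}$ has bounded size by induction, and we remove it. For every remaining $y$, choose $e_y$ and $v_y\in U_{\ell-1}$ with $|J(e_y,v_y)|>\eta$. By (8) and (F), we may shrink $Y$ by a bounded factor so that
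$$|J(e_y,v_{y'})|\le\eta/2\qquad(y\ne y').$$
The agents $v_y$ are then distinct. Let $H$ be their set. By (L4), each $v_y\to y$ is an $(H,\delta')$-link, where $\delta'=\eta/(16\kappa^2)$.

Start the signal walk at $y\in Y$, and let $m$ be the number of agents of $H$ discovered before $T=T_{Y\setminus\{y\}}$. Call a discovered agent $v_{y'}$ *successful* if the event defining its link to $y'$ occurs after its first visit. Each discovery is successful with conditional probability at least $\delta'$.

If $y'\ne y$, then $y'$ is not visited before $T$. A successful $v_{y'}$ must then be among the last $1/\delta'$ discoveries. Therefore
$$\delta'\,\mathbb E m\le1+1/\delta'.$$
The walk reaches $z$ before $T$ with probability at least $\delta/4$. By Markov's inequality, $y\to z$ is an $(H,\delta'')$-link with $1/\delta''$ bounded.

By (L2), every agent of $H\subseteq U_{\ell-1}$ has an $(H,\delta'\delta'')$-link to $z$. The induction hypothesis bounds $|H|=|Y|$.

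*Step 2: chains of links.* We induct on $\rho$, for all $\delta$ simultaneously. Step 1 and (L3) settle $\rho\le1$.

For $\rho>1$, let $D$ exceed the bound for $(\rho-1,\delta/4)$, and put $\delta'=\min\{\delta,1/D\}$. Each counted agent $z_i\in Z$ is linked to some $z_i'\in U$ lying within $\rho-1$ links of $u$. By the case $\rho=1$, each $z_i'$ serves boundedly many indices. After losing a bounded factor, we may assume that the $z_i'$ are distinct and that all these links have the same orientation.

Draw an arc $i\to j$ when $i\ne j$ and $z_i'\to z_j'$ is a $(Z,\delta')$-link.

- If the orientation is $z_i\to z_i'$, then (L2) and Step 1 bound the in-degrees.
- If it is $z_i'\to z_i$, then (L2) and (L3) bound the out-degrees.

If there are sufficiently many indices, (F) gives a set $Z'$ of $D$ agents $z_i'$ with no $(Z,\delta')$-link between two of them.

Consider any $(Z,\delta)$-link $v\to v'$. Run the signal walk from $v$ for as long as it has seen at most $1/\delta$ agents of $Z$. After its first visit to $Z'$, each other member of $Z'$ is seen in this period with probability less than $\delta'$. The expected number of members seen is thus at most $1+D\delta'\le2$.

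By Markov's inequality, $v\to v'$ is a $(Z',\delta/4)$-link. So all $D$ members of $Z'$ lie within $\rho-1$ such links of $u$, contrary to the choice of $D$. ∎

### Boundedly many types

**Lemma 5.** Every $\gamma$-separated subset of $\{q_e:e\in\mathcal M\}$ in $\ell_1$ has bounded size.

*Proof.* It suffices to treat modifications with a common agent and modifications with pairwise distinct agents.

For a common agent $b$, let $P_v$ denote row $v$ of $P$, and set
$$h_{j,v}=\pi(b)(Q^j)_{bv}(P_v-P_b),\qquad 1\le j\le\kappa.$$
By (6), $\sum_{j,v}\|h_{j,v}\|_1\le6\kappa^2$. By (1) and (2), each $q_e$ is a combination of two such vectors with coefficients in $[-\kappa,\kappa]$. Only boundedly many of these vectors have norm above $\gamma/(8\kappa)$, and omitting the others changes $q_e$ by at most $\gamma/4$. This gives the bound.

For distinct agents, put $p=\lceil32\kappa^3/\gamma\rceil$. Draw distinct members $e_0,\dots,e_p$ of the separated family uniformly at random, and let $Z$ consist of the agents of $e_1,\dots,e_p$.

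On any trajectory, at most $\kappa$ of the $p+1$ agents are visited before $\kappa$ steps have passed since the first visit to the other $p$. By symmetry, for each $v$ the expectation of $\mathbb P_v(T_{b_{e_0}}<T_Z+\kappa)$ is at most $\kappa/(p+1)$.

Define
$$\tilde q_e=\Big(c_v\sum_{r\in Z}\alpha_v^Z(r)J(e,r)\Big)_{v\in V}.$$
Lemma 2 gives $\mathbb E\|q_{e_0}-\tilde q_{e_0}\|_1\le\gamma/8$. So, for some $Z$, at least half of the remaining family satisfies $\|q_e-\tilde q_e\|_1\le\gamma/4$. For these modifications, the vectors $(J(e,r))_{r\in Z}\in[-L,L]^p$ are $\gamma/2$-separated in the maximum norm. Their number is therefore bounded. ∎

**Lemma 6.** For all $p,\gamma,L$, every sufficiently large family of $[-L,L]$-valued functions that is $\gamma$-separated in the maximum norm has the following property. There are points $y_1,\dots,y_p$ and functions $f_1,\dots,f_p$, each a difference of two members, with
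$$|f_i(y_i)|>\gamma,\qquad|f_i(y_j)|\le\gamma/2\quad(j\ne i).$$

*Proof.* List the family as $g_1,g_2,\dots$. For $i<j$, choose a point $y_{ij}$ where $g_i$ and $g_j$ differ by more than $\gamma$. Partition $[-L,L]$ into intervals of length at most $\gamma/2$. Colour $i<j<l$ by the intervals containing $g_l(y_{ij})$ and $g_i(y_{jl})$.

Ramsey's theorem gives a monochromatic set of $2p$ indices, which we renumber in order. Take $f_i=g_{2i-1}-g_{2i}$ and $y_i=y_{2i-1,2i}$. ∎

Let $N=|U|$ and order $U$ arbitrarily. Let $Z_t$ consist of its first $t$ agents, with $Z_{-1}=Z_0=\emptyset$, and write $\alpha^t=\alpha^{Z_t}$.

Fix $\delta\le1/\kappa$. For $0\le t\le N$, the undirected graph $\mathcal G_t$ on $U$ joins distinct $u,v$ if
$$\mathbb P_u(T_v<T_{Z_t}+\kappa)\ge\delta\quad\text{or}\quad\mathbb P_v(T_u<T_{Z_t}+\kappa)\ge\delta .$$
Let $\mathcal G_{-1}$ be complete. Edges only disappear as $t$ grows. For $t\ge0$, every edge is a $(Z_t,\delta)$-link in at least one direction.

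For $e,e'\in\mathcal L$, put
$$\Delta_t(e,e')=\max\Big\{\|q_e-q_{e'}\|_1,\ \ L\|\alpha^t_{b_e}-\alpha^t_{b_{e'}}\|_1,\ \ \max_{r\in Z_t}|J(e,r)-J(e',r)|\Big\}.$$
This pseudometric is nondecreasing in $t$, because $\alpha^{t-1}_v$ is the image of $\alpha^t_v$ under a fixed substochastic map.

**Lemma 7.** Let $0\le t\le N$. A subset of $\mathcal L$ that is $\gamma$-separated in $\Delta_t$, and whose agents lie in a ball of radius $\rho$ of $\mathcal G_{t-1}$, has bounded size.

*Proof.* We may assume $\gamma\le1$. For $t=0$ this is Lemma 5. For $t\ge1$, let $r$ be the agent in $Z_t\setminus Z_{t-1}$, and let $\mathbf 1_r$ be its unit vector. Then
$$\alpha^t_v=\alpha^{t-1}_v+\alpha^t_v(r)(\mathbf 1_r-\alpha^{t-1}_r).$$
So passing from $\Delta_{t-1}$ to $\Delta_t$ adds only two bounded scalars, $\alpha^t_{b_e}(r)$ and $J(e,r)$.

It therefore suffices to bound $\Delta_t$-separated sets in balls of $\mathcal G_t$, for $t\ge0$ and every $\gamma$. We may treat the three terms of $\Delta_t$ separately, and Lemma 5 handles the first.

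*Third term.* Apply Lemma 6 to the functions $J(e,\cdot)$ on $Z_t$, obtaining $Z=\{y_1,\dots,y_p\}\subseteq Z_t$. By (L4), each $y_i$ has a link, relative to $Z$, into the ball. By (L1), the edges of the ball are also links relative to $Z$. Theorem 2, with radius $\rho+1$, bounds $p$ and hence the size of the family.

*Second term.* Let $Y$ be a set of agents in the ball whose vectors $\alpha_y^t$ are $\gamma$-separated in $\ell_1$. Consider the functions $y\mapsto\alpha^t_y\cdot g$ on $Y$, for $g\in\{\pm1\}^{Z_t}$. If a maximal $\gamma/4$-separated family of them has $m$ members, then these distinguish any two agents of $Y$ by more than $\gamma/2$. Thus $|Y|\le(4/\gamma+1)^m$, and it suffices to bound $m$.

Lemma 6 gives $Z=\{y_1,\dots,y_p\}\subseteq Y$ and functions $f_i$ with
$$|f_i(y_i)|>\gamma/4,\qquad |f_i(y_j)|\le\gamma/8\quad(j\ne i).$$
Each $f_i$ is the expectation of a payoff in $[-2,2]$ collected at $T_{Z_t}$. Stopping the walk on $Z_t\cup(Z\setminus\{y_i\})$ gives
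$$\mathbb P_{y_i}\big(T_{Z_t}<T_{Z\setminus\{y_i\}}\big)\ge\gamma/16 .$$

Hence each agent of $Z$ discovered before $T_{Z_t}$ is the last such discovery with conditional probability at least $\gamma/16$. From any starting point, the expected number of agents of $Z$ seen before $T_{Z_t}+\kappa$ is then at most $16/\gamma+\kappa$.

By Markov's inequality, every edge of $\mathcal G_t$ is, in some direction, a $(Z,\delta')$-link with $1/\delta'$ bounded. Theorem 2 bounds $p$, and hence $m$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 3

### Proof of Theorem 1

Set
$$\eta=\frac{\varepsilon}{2A},\qquad\gamma=\frac{\varepsilon}{6\cdot2^kA},\qquad\delta=\frac{\gamma}{8\kappa^2},\qquad\gamma_j=3(2^j-1)\gamma .$$
The set $\mathcal L$, the graphs $\mathcal G_t$ and the pseudometrics $\Delta_t$ are computed by solving linear systems. If $\mathcal L$ is empty, Lemma 4 lets us return only the empty plan.

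Below, plans are nonempty ordered subsets of $\mathcal L$. Their distances and diameters in $\mathcal G_t$ refer to their agents. For plans of equal length, define
$$\Delta_t(S,S')=\max_{i,l}\big\{\Delta_t(e_i,e_i'),\ |J(e_i,b_{e_l})-J(e_i',b_{e_l'})|\big\}.$$
By Lemma 7 and (6), the plans inside a ball of bounded radius in $\mathcal G_{t-1}$ fall into boundedly many classes of equal length and $\Delta_t$-diameter at most $\gamma$.

**Claim.** For $1\le j\le k$ and bounded $D$, there are a bounded number $\lambda_j(D)$, nondecreasing in $D$, and a family $\mathcal F_{j,D}$ with the following properties.

1. Its size is at most a bounded multiple of $N^2$, and it is computable within the time stated in the theorem.
2. Let $-1\le t\le N$, $|S|\le j$ and $\operatorname{diam}_tS\le D$. Then some $S'\in\mathcal F_{j,D}$ of the same length has $\Delta_t(S,S')\le\gamma_j$. Moreover, all agents of $S'$ lie within distance $\lambda_j(D)$, in $\mathcal G_t$, of the first agent of $S$.

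*Parameters.* For $j=1$, put $D'=\lambda_1(D)=D$. For $j\ge2$, define
$$D_0=0,\qquad D_{i+1}=2D_i+10\lambda_{j-1}(D_i)+5,$$
$$D'=\max\{D,D_{j-1}\},\qquad\lambda_j(D)=D'+\lambda_{j-1}(D_{j-1}).$$

*Construction.* We form pools of modifications in two ways. The family $\mathcal F_{j,D}$ consists of all ordered plans of size at most $j$ drawn from a single pool.

**(a)** For each $v\in U$, take the ball of radius $D'$ about $v$ in $\mathcal G_N$. At each of its agents, split the relevant modifications into classes of $\Delta_N$-diameter at most $\gamma$. From each class keep modifications that weaken distinct edges, as many as possible up to $k$. These form one pool.

**(b)** If $j\ge2$, take each $0\le u\le N$, $v\in U$ and $0\le i<j$, and put $\lambda=\lambda_{j-1}(D_i)$. Consider the members of $\mathcal F_{j-1,D_i}$ that have $\operatorname{diam}_u\le2\lambda$ and lie in the ball of radius $D'+\lambda$ about $v$ in $\mathcal G_{u-1}$. Split them into classes of equal length and $\Delta_u$-diameter at most $\gamma$. From each class, greedily keep plans at mutual distance greater than $2\lambda+2$ in $\mathcal G_u$, stopping at $k$ plans or when none can be added. Their modifications form one pool.

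The balls in (a) contain boundedly many agents, by Theorem 2 with $Z=U$. The numbers of classes are bounded by Lemma 7. So every pool has bounded size. The number of pools is a bounded multiple of $N^2$, and the recursion uses boundedly many pairs $(j,D)$. This proves property 1.

For property 2, let $v$ be the first agent of $S$.

*Case 1: $\operatorname{diam}_NS\le D'$.* This case always applies when $j=1$. Use pool (a) at $v$.

First consider the members of $S$ whose class kept fewer than $k$ modifications. Replace each by a kept modification of its class that weakens the same edge. For each other member, choose a kept modification of its class that weakens an edge not yet used. The result is a plan $S'$ with the same agents as $S$ and with $\Delta_N(S,S')\le\gamma$.

*Case 2: $\operatorname{diam}_NS>D'$.* Let $u$ be the first index with $\operatorname{diam}_uS>D'$. Then $u>t$ and $\operatorname{diam}_{u-1}S\le D'$. Unless stated otherwise, distances are now taken in $\mathcal G_u$.

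Partition $S$ into singletons and set $i=0$. Whenever two parts are within distance $10\lambda_{j-1}(D_i)+5$, merge them and increase $i$ by one. All parts always have diameter at most $D_i$. Since $\operatorname{diam}_uS>D_{j-1}$, the process ends with parts $S_1,\dots,S_p$, where $p\ge2$. With $\lambda=\lambda_{j-1}(D_i)$, they are more than $10\lambda+5$ apart.

By induction, each $S_h$ has a substitute $S_h'\in\mathcal F_{j-1,D_i}$ with $\Delta_u(S_h,S_h')\le\gamma_{j-1}$. The substitutes have diameter at most $2\lambda$ and are more than $8\lambda+5$ apart. They all occur in step (b) for $(u,v,i)$. We choose a kept plan $S_h''$ from the class of $S_h'$ in two rounds.

- If the class kept fewer than $k$ plans, maximality provides one within distance $2\lambda+2$ of $S_h'$. All its agents are within $4\lambda+2$ of $S_h'$. The plans chosen in this round are therefore more than $1$ apart.
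- Treat the other parts one at a time. Each plan already chosen has diameter at most $2\lambda$, so it is within distance $1$ of at most one of the $k$ kept plans of the class. Fewer than $k$ plans have been chosen. Hence some kept plan is more than $1$ away from all of them.

Let $S''$ be the union of the $S_h''$, ordered like $S$. Different parts have different agents, so $S''$ is a plan in $\mathcal F_{j,D}$. It lies within $\lambda_j(D)$ of $v$ in $\mathcal G_{u-1}$, and hence in $\mathcal G_t$.

Inside each part, the error in $\Delta_u$ is at most $\gamma_{j-1}+\gamma$. If $e,e'$ belong to different parts of $S$, or to different parts of $S''$, their agents are distinct and non-adjacent. Lemma 2 then gives
$$\Big|J(e,b_{e'})-\sum_{r\in Z_u}\alpha^u_{b_{e'}}(r)J(e,r)\Big|\le4\kappa^2\delta=\gamma/2.$$
By the definition of $\Delta_u$, replacing $e$ and $e'$ by their counterparts in $S''$ changes this sum by at most $2(\gamma_{j-1}+\gamma)$. Consequently,
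$$\Delta_t(S,S'')\le\Delta_u(S,S'')\le2\gamma_{j-1}+3\gamma=\gamma_j .$$
This proves the Claim.

Finally, split $\mathcal F_{k,1}$ into classes of equal length and $\Delta_{-1}$-diameter at most $\gamma$. Their number is bounded by Lemma 5 and (6). Let $\mathcal S$ contain one plan from each class, together with the empty plan.

Given any plan $S$, take $S_0$ from Lemma 4. If $S_0$ is nonempty, apply the Claim with $t=-1$ and $D=1$. By Lemma 3, some $S'\in\mathcal S$ satisfies
$$\|\mathbf c(S)-\mathbf c(S')\|_1\le A\eta+A(\gamma_k+\gamma)\le\varepsilon. \qquad ∎$$

### Proof of Theorem 3

The stubborn agents are $s$ and $z$, with $\beta_s=\beta_z=1$, and we maximise $c_s$. We use one device in the first two parts. Adding $\lceil n/\varepsilon\rceil$ followers who listen only to an agent $r$ makes $|c_s-P_{rs}|\le\varepsilon$ under every plan.

*Part 1.* We reduce from Multicoloured Clique with $p$ colours, which is W[1]-hard in $p$ [16]. Put $K=\binom p2$ and $k=K+p$.

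Agent $r$ listens equally to $K$ agents $b_{ij}$, one for each pair of colours. These agents listen only to $z$, as does one agent for each vertex. Each edge $f$ has an agent $a_f$ listening equally to its two endpoints.

All amounts are $1/2$. The modifications are $(s,v,z)$ for each vertex $v$, and $(a_f,b_{ij},z)$ for each edge $f$ between colours $i$ and $j$.

After a plan, $8K P_{rs}$ counts the incidences between chosen edges and chosen vertices. A plan contains at most one edge for each pair of colours. The count can therefore reach $2K$ exactly when a multicoloured clique exists, and otherwise it is at most $2K-1$. Add followers of $r$ and take $\varepsilon=1/(32K)$.

*Part 2.* Deciding whether deleting at most $k$ arcs of a digraph can make the distance from $r$ to $z$ exceed $\ell$ is W[1]-hard in $k$ [17]. Let the digraph have $m\ge10$ vertices, with $\ell<m$. Put
$$\xi=m^{-2\ell-4},\qquad\zeta=\xi^\ell m^{-\ell-2}.$$

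Each vertex other than $z$ gives weight $\xi$ to each successor and its remaining weight to a new agent $o$. Agent $o$ gives weight $\zeta$ to $s$ and the rest to $r$. For each arc $(v,v')$ with $v\ne z$, offer $(o,v,v')$ with amount $\xi$. This satisfies (2) with $j=1$.

Let $h$ be the probability that the modified listening walk from $r$ reaches $z$ before $o$. Then
$$P_{os}=\frac{\zeta}{\zeta+(1-\zeta)h}.$$
If a path of length at most $\ell$ survives, then $h\ge\xi^\ell\ge m\zeta$, so $P_{os}\le0.2$. Otherwise $h\le(m\xi)^{\ell+1}=\zeta/m$, so $P_{os}\ge0.9$. Add followers of $o$ and take $\varepsilon=0.1$.

*Part 3.* We reduce from Clique [16] on a graph with $m$ vertices and clique size $p\ge20$. Again put $K=\binom p2$ and $k=K+p$.

An agent $o$, and one agent for each edge $f$, listen equally to $s$ and $z$. For each vertex $v$, an agent $v'$ gives weight $1/m$ to each incident edge agent and the rest to $o$. An agent $v$ listens equally to $v'$ and $o$, and has $m+1$ followers.

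Offer $(v',v,o)$ and $(s,f,z)$, all with amount $1/4$. These modifications are $2$-local.

Suppose a plan selects the vertex set $X$ and the edge set $E$. In the modified network,
$$n\pi(f)=\frac{m+2}{4m}\,\big(8+|f\cap X|\big),$$
and the gain is $\frac14\sum_{f\in E}\pi(f)$. It is thus a fixed multiple of the integer $\Phi=\sum_{f\in E}(8+|f\cap X|)$. Write $j=|X|$.

- If $j>p$, then $\Phi\le10(k-j)<10K$.
- If $j<p$, then $\Phi\le9(k-j)+\binom j2=10K+(p-j)\big(9-\frac{p+j-1}2\big)<10K$.
- If $j=p$, then $\Phi\le10K$, and equality is attainable exactly when $X$ is a clique.

A relative error $\varepsilon=1/(20K)$ therefore decides the instance. ∎
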